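# Cache-Oblivious Shortest Paths below the Floyd-Warshall Traffic Bound, for Integer Weights and Intermediate Cache Sizes

Claude

*Autonomous unpublished manuscript*

Index terms: Cache-Oblivious Algorithms, Graph Algorithms, Shortest Path, Min-Plus Product, Coded Computation, Data Layout

## Abstract

The recursive Floyd-Warshall algorithm of Park, Penner and Prasanna solves the all-pairs shortest paths problem with $O(N^3/\sqrt C)$ words of processor-memory traffic, where $N$ is the number of vertices and $C$ is the cache size. This is optimal among implementations of Floyd-Warshall. We show that the problem itself needs polynomially less traffic when the weights are polynomially bounded integers and there is no negative cycle. For every fixed $0<\gamma\le1$ we give a deterministic cache-oblivious algorithm that transfers $O(N^{3-\varepsilon}/(L\sqrt C))$ lines on every ideal cache with $N^\gamma\le C\le N^{2-\gamma}$ and line size $L\le\sqrt C$. The constant $\varepsilon>0$ depends on $\gamma$ and on the exponent bounding the weights, and the running time is $O(N^{3+\varepsilon})$. A second parameter choice runs in $\tilde O(N^3)$ time. Up to polylogarithmic factors, it reduces the traffic by $\min(C,N^2/C)^{\Omega(1/\log\log N)}$ whenever $L^2\le C\le N^2$. The algorithm recurses on linear combinations of encoded matrix blocks and does not use fast matrix multiplication.

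## 1. Introduction

Moving data between a processor and its memory often costs more than computing on that data. For the all-pairs shortest paths problem (APSP) on dense graphs, the standard bound on this cost is

$$O\!\left(\frac{N^3}{L\sqrt C}\right)\tag{1}$$

line transfers, for a cache of $C$ words with lines of $L$ words. Park, Penner and Prasanna [1] obtained this bound, counted in words, with a recursive form of the Floyd-Warshall algorithm. Their algorithm is *cache-oblivious*: it does not know the parameters of the cache. They also showed that no implementation of Floyd-Warshall does asymptotically better.

The obstacle is combinatorial. A set of $m$ matrix entries takes part in only $O(m^{3/2})$ relaxations, so every reordering of the relaxations is subject to the lower bound. The recent truly subcubic algorithms for APSP do not settle the matter. A running time of $O(N^{3-\delta})$ bounds the traffic by the same quantity, which improves on Equation 1 only when $L\sqrt C<N^\delta$. Since $\delta$ is small, this says nothing about a cache of size $N$, for example.

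In this paper we improve on Equation 1 by a polynomial factor for polynomially bounded integer weights. For each fixed $\gamma>0$, one deterministic cache-oblivious algorithm has traffic

$$O\!\left(\frac{N^{3-\varepsilon}}{L\sqrt C}\right)\qquad\text{whenever } N^\gamma\le C\le N^{2-\gamma}\text{ and }L^2\le C.$$

Here $\varepsilon>0$ depends on $\gamma$ and on the exponent bounding the weights (Theorem 4.1). The running time is $O(N^{3+\varepsilon})$. A variant runs in nearly cubic time and saves a smaller factor over a wider range of cache sizes (Theorem 4.2).

The method changes what the cache holds. We encode each weight as a short vector, so that the test $a+b\le\theta$ becomes a polynomial of low degree. We then recurse on linear combinations of encoded blocks. After $k$ levels, a subproblem holds $2^k$ coded blocks of each matrix and performs $4^k$ block products. The same number of ordinary blocks would support only $2^{3k/2}$ products. The combinations introduce unwanted terms, but these cancel when the results of the subproblems are added. Because the algorithm operates on the digits of the weights and uses cancellation, the lower bound of [1] does not apply to it.

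Section 2 reviews related work. Section 3 presents the algorithm, proves it correct and analyzes its traffic. Section 4 selects the parameters and states the resulting bounds, and Section 5 concludes.

## 2. Related Work

Hong and Kung [2] proved the $\Omega(N^3/\sqrt C)$ traffic bound for classical matrix multiplication, and the lower bound of [1] derives from it. Frigo et al. [3] introduced cache-oblivious algorithms and the ideal-cache model. Chowdhury and Ramachandran [4] obtained Equation 1 cache-obliviously for a class of computations that includes Floyd-Warshall. Demaine et al. [5, Conjecture 1.1] conjectured that no APSP algorithm improves on Equation 1 by a polynomial factor.

Fast matrix multiplication lowers the traffic of products over a ring [5]. The usual embedding of a min-plus product in a ring product costs a factor proportional to the largest entry [6]. It therefore gives no improvement once the weights reach $N$.

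Alman and Vassilevska Williams [7] recently solved APSP with polynomially bounded integer weights in $O(N^{2.9995})$ time, and the exponent has since been lowered, for instance in [8]. These results contradict the conjecture of [5] for small caches, where they can also be better than our bound. We know of no published polynomial improvement on Equation 1 for general polynomially bounded weights and large caches, even by an algorithm that knows $C$ and $L$. Our result contradicts the conjecture at $C=N^a$ for every fixed $0<a<2$.

Several ingredients come from other settings:

- Recovering a value of a low-degree polynomial from its values on a curve is the basis of instance hiding [9] and Lagrange coded computing [10].
- Cook and Mertz [11] cancel unwanted terms of a polynomial by summing over roots of unity, as we do.
- Using one interpolation variable for many levels of a recursion goes back to Bini [12].
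- Our recursive step is modeled on a tetrahedron whose opposite edges have the same color. It has two edges of each color and four rainbow triangles, and it is extremal in a theorem of Chao and Yu [13].

Bringmann and Gorbachev [14] also share sums among subproblems and remove the unwanted terms, in order to reduce running time. Our contribution is the recursive step of Section 3.2 and its use to reduce traffic.

## 3. Optimizing All-Pairs Shortest Paths

We use a random access machine with words of $\Theta(\log N)$ bits and an ideal cache [3]. The cache is fully associative, has optimal replacement, and holds $C$ words in lines of $L$ words, where $L^2\le C\le N^2$. *Traffic* is the number of lines transferred. Logarithms are to base 2.

The input is the weight matrix of a directed graph with no negative cycle. Each entry is $\infty$ or an integer of absolute value less than $N^\rho$, for an integer $1\le\rho\le N$. The algorithm has one integer parameter $h$, which satisfies

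$$8\log(5h\rho)\le h\le N.\tag{2}$$

Set $d=h\rho+1$, and let $q$ be the least prime greater than $3dh$. By Bertrand's postulate, $q\le 6dh\le(5h\rho)^2$. Put $\eta=1/(20\log(5h\rho))$. Then

$$q^{1/h}\le 2^{1/4}\qquad\text{and}\qquad \eta\le\frac1{4\log(2q^2)}.\tag{3}$$

Let $n=(2q)^\ell$ be the least power of $2q$ that is at least $N$, and let $G=\lceil \ell/h\rceil$.

We write $\Lambda$ for any factor bounded by $(h\rho\log N)^{O(1)}N^{O(1/h)}$, with absolute constants in the exponents. Its value may change from line to line. In particular, $q\le\Lambda$ and $n\le\Lambda N$.

### 3.1. Encoding the Weights

Arithmetic takes place in the ring $R=\mathbb Z/P\mathbb Z$, where

$$\zeta=2^{\lceil 2\log n/(q-1)\rceil},\qquad P=1+\zeta+\dots+\zeta^{q-1}>n^2 .$$

An element of $R$ has $O(\log n+q)$ bits. Since $\zeta^q-1=(\zeta-1)P$, we have $\zeta^q=1$ in $R$, so exponents of $\zeta$ can be read modulo $q$. As $q$ is an odd prime, the map $t\mapsto 2et$ permutes $\mathbb Z_q$ for $0<e<q$. Hence, in $R$,

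$$\sum_{t\in\mathbb Z_q}\zeta^{2et}=0\qquad(0<e<q).\tag{4}$$

Let $\Delta$ be the least power of two that is at least $4N^{2/h}$, and put $U=\Delta^{d-1}\ge4N^{\rho+1}$. For an integer $0\le a<U$, let $a^{[1]},\dots,a^{[d-1]}$ be its digits in base $\Delta$.

A *symbol* is a vector $\alpha$ over $R$ with a coordinate $\alpha(0)$ and coordinates $\alpha(j,e)$, for $1\le j<d$ and $0\le e<\Delta$. It occupies $\sigma\le\Lambda$ words. The *code* of $a$ is the symbol with ones in coordinate $0$ and in the coordinates $(j,a^{[j]})$, and zeros elsewhere. The code of $\infty$ is the zero symbol.

For three symbols, define

$$F(\alpha_1,\alpha_2,\alpha_3)=\sum_{\substack{a_1,a_2,a_3\ge 0\\ a_1+a_2+a_3<U}}\ \prod_{s=1}^3\Big(\alpha_s(0)\prod_{j=1}^{d-1}\alpha_s\big(j,a_s^{[j]}\big)\Big).$$

We use three properties of this polynomial.

- It is homogeneous of degree $d$ in each argument.
- On three codes, it equals $1$ if the encoded numbers have sum less than $U$, and $0$ otherwise.
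- It factors as $F=\alpha_3(0)\,f(\alpha_1,\alpha_2,\alpha_3)$, where $f$ does not depend on $\alpha_3(0)$.

To evaluate $f$, process the digit positions starting with the least significant. For each carry in $\{0,1,2\}$, keep the sum of the partial products over all choices of digits that produce this carry. The condition $a_1+a_2+a_3<U$ says that the last carry is $0$. This takes $O(d\Delta^3)$ ring operations, hence time $\Lambda$, and uses $O(\sigma)$ words.

A *problem of level* $k$, for $0\le k\le\ell$, consists of three arrays of symbols,

$$M_1[x_2,x_3;u_1],\qquad M_2[x_1,x_3;u_2],\qquad M_3[x_1,x_2;u_3].$$

Each index $x_s$ is a string of $\ell-k$ *index digits* from $\{0,1\}\times\mathbb Z_q$. Each *label* $u_s$ is a string of $k$ bits. The *value* of the problem is

$$\Phi=\sum_{x_1,x_2,x_3}\ \sum_{u_1\oplus u_2\oplus u_3=0}F\big(M_1[x_2,x_3;u_1],\,M_2[x_1,x_3;u_2],\,M_3[x_1,x_2;u_3]\big).$$

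With all other coordinates fixed, $\Phi$ is a linear form in the $0$-th coordinates of the entries of $M_3$. Its array of coefficients is the *response* of the problem. At level $0$ the labels are empty, and the response at $(x_1,x_2)$ is

$$\sum_{x_3}f\big(M_1[x_2,x_3],\,M_2[x_1,x_3],\,M_3[x_1,x_2]\big).$$

**Lemma 3.1:** APSP reduces deterministically to $(h\rho\log N)^{O(1)}$ computations of $q^G$ times the response of a level-$0$ problem. The remaining work is a constant number of scans and sorts of $n^2$ records for each such computation.

**Proof:** Set the diagonal of the weight matrix $D$ to zero, and square $D$ in the min-plus sense $\lceil\log N\rceil$ times. This gives the distances. Since there is no negative cycle, every finite entry at every stage is the weight of a simple path. Its absolute value is therefore less than $N^{\rho+1}$.

For one squaring, add $N^{\rho+1}$ to the finite entries, and subtract twice this amount from the result. The shifted entries are nonnegative, and any two finite ones have sum less than $U$. Pad the matrix to size $n$ with $\infty$.

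Given thresholds $0\le\theta[x_1,x_2]<U$, let $M_1[x_2,x_3]$, $M_2[x_1,x_3]$ and $M_3[x_1,x_2]$ be the codes of

$$D[x_3,x_2],\qquad D[x_1,x_3],\qquad U-1-\theta[x_1,x_2],$$

respectively. The response at $(x_1,x_2)$ counts, modulo $P$, the indices $x_3$ with

$$D[x_1,x_3]+D[x_3,x_2]\le\theta[x_1,x_2].$$

The count is at most $n$, and $q^G\le q^\ell\le n$. As $P>n^2$, the product of $q^G$ and the count vanishes in $R$ exactly when the count is zero.

One test with all thresholds equal to $U-1$ identifies the infinite entries of the square. A simultaneous binary search finds all other entries in $\log U=O(\rho(h+\log N))$ further tests. ■

### 3.2. A Coded Recursive Implementation

Let $K=\{000,011,101,110\}$, a group under $\oplus$. We call its elements *corners*, and write a corner as $b=b_1b_2b_3$. Put

$$\kappa_1=011,\qquad\kappa_2=101,\qquad\kappa_3=110.$$

The only other corner that agrees with $b$ in position $s$ is $b\oplus\kappa_s$. We call it the *partner* of $b$ on side $s$.

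A child of a problem of level $k<\ell$ is specified by a bit $\pi$ and a vector $\nu=(\nu_b)_{b\in K}\in\mathbb Z_q^K$. Its *phase* is $t=\sum_b\nu_b\in\mathbb Z_q$. For each corner $b$ and each $s\in\{1,2,3\}$, define

$$\xi_s(b)=\nu_{b\oplus\kappa_s},\qquad \lambda_s(b)=\zeta^{\,3\xi_s(b)-\xi_1(b)-\xi_2(b)-\xi_3(b)}.$$

The corner $b$ *selects* the leading index digit $(b_s\oplus\pi,\ \xi_s(b))$ for $x_s$. Let $M_s^b$ be the block of $M_s$ in which both indices begin with the digits selected by $b$.

The child is the problem of level $k+1$ with arrays

$$M_s'[\,p\,;\,ue\,]=\sum_{b\in K:\ b_s=e}\lambda_s(b)\,M_s^b[\,p\,;\,u\,]\qquad(e\in\{0,1\}).\tag{5}$$

Here $p$ stands for the remaining digits of the two indices, and $ue$ is the label $u$ followed by the bit $e$. Each entry of the child is thus a linear combination of two entries of its parent.

Figure 1 gives the algorithm. At every $h$-th level it visits the children of all phases. At the other levels it keeps the current phase. In line 9, $Y^b$ is the block of $Y$ with the same indices as $M_3^b$. The initial call has $k=0$ and $t=0$.

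```
Coded(M1, M2, M3, k, t)

1.  Y ← 0
2.  if k = ℓ
3.      Leaf(M1, M2, M3, Y)
4.  else for each π ∈ {0,1} and each ν ∈ Z_q^K
5.      t' ← the phase of ν
6.      if (h divides k) or (t' = t)
7.          build M1', M2', M3' by Equation 5
8.          Y' ← Coded(M1', M2', M3', k+1, t')
9.          for all b ∈ K, p, u:
                Y^b[p; u] ← Y^b[p; u] + λ_3(b) · Y'[p; u b_3]
10. return Y

Leaf(M1, M2, M3, Y)

1.  if each array has one entry
2.      Y ← Y + f(M1, M2, M3)
3.  else for each b ∈ K
4.      Leaf(half b_1 of M1, half b_2 of M2, half b_3 of M3, half b_3 of Y)
```

Figure 1: Pseudo code for the coded recursive implementation

The correctness proof needs two claims. The first follows one corner as the phase varies.

**Claim 1:** Fix $\pi$, a corner $b$, and residues $\xi_1,\xi_2,\xi_3\in\mathbb Z_q$. For every $t\in\mathbb Z_q$ there is exactly one vector $\nu$ of phase $t$ with $\xi_s(b)=\xi_s$ for all $s$. As $t$ varies, the following hold.

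(a) The blocks $M_s^b$ and the coefficients $\lambda_s(b)$ do not change, and $\lambda_1(b)\lambda_2(b)\lambda_3(b)=1$.

(b) If $b'$ is the partner of $b$ on side $s$, then the block $M_s^{b'}$ does not change, and $\lambda_s(b')$ is a fixed multiple of $\zeta^{2t}$.

**Proof:** The residues determine the three entries of $\nu$ other than $\nu_b$, and the phase forces

$$\nu_b=t-\xi_1-\xi_2-\xi_3.$$

Part (a) follows from the definitions, since the exponents of the three coefficients sum to zero.

For part (b), write $\{s,i,j\}=\{1,2,3\}$. Since $\kappa_s\oplus\kappa_i=\kappa_j$, we have

$$\xi_s(b')=\nu_b,\qquad \xi_i(b')=\xi_j,\qquad \xi_j(b')=\xi_i.$$

The array $M_s$ is indexed by $x_i$ and $x_j$. The block $M_s^{b'}$ therefore depends on $\xi_i(b')$ and $\xi_j(b')$, but not on $\nu_b$. Finally,

$$\lambda_s(b')=\zeta^{2\nu_b-\xi_i-\xi_j}=\zeta^{2t}\,\zeta^{-2\xi_s-3\xi_i-3\xi_j}.\qquad ■$$

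**Claim 2:** Let $I$ be a problem of level $k$, and let $1\le j\le\min(h,\ell-k)$. Let $\mathcal D_t$ be the family of descendants of $I$ obtained by taking a child of phase $t$ a total of $j$ times. Then

$$\sum_{t\in\mathbb Z_q}\ \sum_{I'\in\mathcal D_t}\Phi(I')=q\,\Phi(I).$$

**Proof:** A descendant is specified by $j$ pairs $(\pi^{(i)},\nu^{(i)})$. Applying Equation 5 repeatedly, its entry on side $s$ at position $[p;ue^{(1)}\cdots e^{(j)}]$ is

$$\sum_{c^{(1)},\dots,c^{(j)}}\Big(\prod_{i=1}^j\lambda_s^{(i)}(c^{(i)})\Big)\,M_s^{c^{(1)}\cdots c^{(j)}}[p;u].\tag{6}$$

The sum is over corners with $c^{(i)}_s=e^{(i)}$, and $\lambda_s^{(i)}$ is the coefficient defined by $\nu^{(i)}$. The superscript on $M_s$ denotes the block whose $i$-th index digits are selected by $c^{(i)}$ under $(\pi^{(i)},\nu^{(i)})$, for $i=1,\dots,j$.

Fix $t$. A term of $\sum_{I'\in\mathcal D_t}\Phi(I')$ is specified by the following data:

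- the remaining digits of $x_1,x_2,x_3$;
- three old labels with $u_1\oplus u_2\oplus u_3=0$;
- for each $i$, a bit $\pi^{(i)}$, a vector $\nu^{(i)}$ of phase $t$, and a corner $b^{(i)}$ whose bits are the three new label bits.

By Claim 1, we may replace $\nu^{(i)}$ in this list by the three residues that it assigns to $b^{(i)}$.

The map $(\pi,b)\mapsto(b_1\oplus\pi,\,b_2\oplus\pi,\,b_3\oplus\pi)$ is a bijection from $\{0,1\}\times K$ to $\{0,1\}^3$. So the data for step $i$ correspond exactly to an arbitrary choice of the $i$-th digits of $x_1,x_2,x_3$. Consequently, for each $t$, the terms are in bijection with the terms of $\Phi(I)$.

Fix a term $F(\alpha_1,\alpha_2,\alpha_3)$ of $\Phi(I)$. We follow the corresponding term as $t$ varies, writing $\tau=\zeta^{2t}$. In Equation 6, each $c^{(i)}$ is either $b^{(i)}$ or its partner on side $s$. By Claim 1, the entry of $M_s$ in each summand is independent of $t$. Its coefficient is a fixed multiple of $\tau^m$, where $m$ is the number of partners chosen. The only summand with $m=0$ is a multiple of $\alpha_s$. Argument $s$ therefore has the form

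$$\mu_s\alpha_s+\tau J_{s,1}+\dots+\tau^jJ_{s,j},$$

where the scalars $\mu_s$ and the symbols $J_{s,m}$ are independent of $t$, and $\mu_1\mu_2\mu_3=1$.

It follows that the term is a fixed polynomial in $\tau$, of degree at most $3dj<q$. By homogeneity, its constant coefficient is

$$(\mu_1\mu_2\mu_3)^d\,F(\alpha_1,\alpha_2,\alpha_3)=F(\alpha_1,\alpha_2,\alpha_3).$$

By Equation 4, summing over $t$ removes all other coefficients and multiplies this one by $q$. Adding over the terms of $\Phi(I)$ proves the claim. ■

**Theorem 3.1:** On a problem of level $0$, the algorithm in Figure 1 returns $q^G$ times the response.

**Proof:** For a call of `Coded`, let $\Psi$ be the sum of the values of all level-$\ell$ problems in its recursion subtree. Equation 5 is linear and acts on each coordinate separately. Hence $\Psi$ is a linear form in the $0$-th coordinates of the call's array $M_3$.

We show by induction that the call returns the coefficients of $\Psi$. At level $\ell$ the indices are empty. The procedure `Leaf` visits each triple of labels with $u_1\oplus u_2\oplus u_3=0$ once, so it computes the response. At other levels, $\Psi$ is the sum of the forms of the children. Substituting Equation 5 into the form of a child gives exactly the contributions in line 9.

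The $\ell$ steps of the recursion split into $G$ consecutive groups of at most $h$ steps. Within a group the algorithm keeps the phase fixed, and it tries every phase. Applying Claim 2 to each group gives $\Psi=q^G\Phi$ at the root. This holds for all values of the $0$-th coordinates of $M_3$, so the coefficients of the two sides agree. ■

### 3.3. Data Layout Issues

We store an array in lexicographic order of its pair of leading index digits, then its next pair of index digits, and so on. The label comes last. This is a Morton-type layout, as in [1]. Mergesort converts to and from it cache-obliviously.

In this layout every block $M_s^b$ is contiguous. The entry at offset $2i+e$ of a child array combines the entries at offset $i$ in two blocks of its parent. Lines 7 and 9 are therefore performed by a constant number of simultaneous scans.

The arrays of the children are allocated on a stack and released after line 9. The procedure `Leaf` works in place, on contiguous halves. Each call also has a stack frame of $O(\sigma)$ words for loop variables and arithmetic.

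### 3.4. Analysis

**Theorem 3.2:** For every $h$ satisfying Equation 2, APSP is solved deterministically and cache-obliviously in time $\Lambda N^3$ and space $\Lambda N^2$. On every ideal cache with $L^2\le C\le N^2$, the traffic is at most

$$\Lambda\,\frac{N^3}{L\sqrt C}\left[\Big(\frac C{N^2}\Big)^{\eta}+\frac1{\sqrt C}\right].\tag{7}$$

**Proof:** By Lemma 3.1 and Theorem 3.1, it suffices to bound the cost of one run of Figure 1, together with a constant number of scans and sorts.

Let $S_k$ be the number of symbols in an array of level $k$, and let $T_k$ be the number of calls at that level. Each step divides both index ranges by $2q$ and doubles the number of labels. A problem has $2q^3$ children of each phase. Therefore

$$S_k=\frac{n^2}{(2q^2)^k},\qquad T_k=(2q^3)^k\,q^{\lceil k/h\rceil}.$$

The product $T_kS_k$ grows by a factor of at least $q$ per level. We also have $S_\ell=2^\ell$ and

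$$T_\ell\,4^\ell=n^3q^G\le q\,n^{3+1/h}\le\Lambda N^3.\tag{8}$$

*Time and space.* The leaves perform $T_\ell4^\ell$ evaluations of $f$. All other work takes time $\Lambda\sum_kT_kS_k\le\Lambda T_\ell2^\ell$. Equation 8 gives the time bound.

Sizes decrease geometrically along the recursion. A call of level $k$, together with all its descendants, thus touches $O(\sigma S_k)$ words in a constant number of contiguous regions. This gives the space bound. Likewise, a call of `Leaf` on arrays of length $m$ touches $O(\sigma m)$ words in a constant number of regions.

*Traffic.* Let $C'=\lfloor C/(c_0\sigma)\rfloor$ for a sufficiently large constant $c_0$. If $C'=0$, then $L\le C\le\Lambda$. The traffic is at most the running time, which is at most $\Lambda N^3/(CL)$, as required.

Assume now that $C'\ge1$, so that $C/\Lambda\le C'<C$. Since $C\ge L^2$, the cache has enough lines for the simultaneous scans. A call on arrays of length at most $C'$ fits in the cache with all its descendants, and costs $O(C/L)$ transfers in total. The scans and sorts of Lemma 3.1 cost $\Lambda N^2/L$, which is within Equation 7 because $\eta\le1/2$.

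*Case 1: $S_\ell\le C'$.* Let $k$ be the first level with $S_k\le C'$. Since $S_0=n^2>C'$, we have $k\ge1$ and

$$C/\Lambda\le C'/(2q^2)<S_k\le C.$$

For $j\le k$, building a child of level $j$ and adding its result to the parent costs $O(\sigma S_j/L+1)\le\Lambda S_j/L$ transfers. Each subtree rooted at level $k$ costs $O(C/L)\le\Lambda S_k/L$. The total is at most

$$\Lambda\sum_{j\le k}T_jS_j/L\le\Lambda\,T_kS_k/L.$$

By Equation 3,

$$T_kS_k^{3/2}=n^3\,2^{-k/2}q^{\lceil k/h\rceil}\le q\,n^3\,2^{-k/4},$$

and

$$2^{-k/4}=\Big(\frac{S_k}{n^2}\Big)^{1/(4\log(2q^2))}\le\Big(\frac C{N^2}\Big)^\eta .$$

Dividing by $\sqrt{S_k}\ge\sqrt{C/\Lambda}$ bounds the traffic by the first term of Equation 7.

*Case 2: $S_\ell>C'$.* As in Case 1, building all children and adding their results costs at most

$$\Lambda\,T_\ell2^\ell/L\le\Lambda\,T_\ell4^\ell/(CL).$$

Each problem of level $\ell$ is divided by `Leaf` into $O(4^\ell/C'^2)$ calls that fit in the cache. These calls, and their ancestors within `Leaf`, cost $O(C/L)$ each. The total is again at most $\Lambda T_\ell4^\ell/(CL)$. By Equation 8, this is within the second term of Equation 7. ■

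**Theorem 3.3:** In an inclusive hierarchy of ideal caches, Equation 7 holds simultaneously at every level whose parameters satisfy $L_i^2\le C_i\le N^2$.

**Proof:** The traffic at level $i$ is that of an ideal cache with parameters $C_i$ and $L_i$ on the algorithm's access sequence [3]. This sequence does not depend on any cache parameter, so Theorem 3.2 applies to each level. ■

## 4. Parameter Selection and Results

The parameter $h$ controls a trade-off. The overhead exponent decreases like $1/h$, while the gain exponent $\eta$ decreases only like $1/\log h$. A large constant $h$ therefore gives a polynomial saving.

**Theorem 4.1:** Fix an integer $\rho\ge1$ and a real number $0<\gamma\le1$. There are a constant

$$\varepsilon=\Omega\!\left(\frac{\gamma}{\log(2\rho/\gamma)}\right)$$

and a deterministic cache-oblivious algorithm with the following properties. It solves APSP on directed graphs with no negative cycle and with integer weights of absolute value less than $N^\rho$, in time $O(N^{3+\varepsilon})$ and space $O(N^{2+\varepsilon})$. On every ideal cache with $N^\gamma\le C\le N^{2-\gamma}$ and $L^2\le C$, its traffic is

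$$O\!\left(\frac{N^{3-\varepsilon}}{L\sqrt C}\right).$$

**Proof:** Let $c$ be an absolute constant such that the factors $\Lambda$ in Theorem 3.2 are at most $(h\rho\log N)^cN^{c/h}$. Take

$$h=\lceil c_1\gamma^{-1}\log(2\rho/\gamma)\rceil .$$

Then $\log(5h\rho)=O(\log(2\rho/\gamma)+\log c_1)$. For a sufficiently large absolute constant $c_1$, we have both $h\ge8\log(5h\rho)$ and $c/h\le\gamma\eta/4$. Inputs with $N<\max(h,\rho)$ have constant size and are solved directly.

Put $\varepsilon=\gamma\eta/2$, so that $\Lambda=O(N^\varepsilon)$. In the stated range of $C$, each term in the bracket of Equation 7 is at most $N^{-\gamma\eta}=N^{-2\varepsilon}$. Theorem 3.2 gives all three bounds. ■

Taking $h$ logarithmic makes the overhead polylogarithmic. We use $\tilde O$ to hide factors polylogarithmic in $N$.

**Theorem 4.2:** APSP on directed graphs with no negative cycle and with integer weights of $(\log N)^{O(1)}$ bits has a deterministic cache-oblivious algorithm with time $\tilde O(N^3)$ and space $\tilde O(N^2)$. On every ideal cache with $L^2\le C\le N^2$, its traffic is

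$$\tilde O\!\left(\frac{N^3}{L\sqrt C\;\min(C,\,N^2/C)^{\Omega(1/\log\log N)}}\right).$$

**Proof:** Here $\rho=(\log N)^{O(1)}$. Take $h=\lceil\log N\rceil$, which satisfies Equation 2 for large $N$. Then $\Lambda$ is polylogarithmic and $\eta=\Omega(1/\log\log N)$. Each term in the bracket of Equation 7 is at most $\min(C,N^2/C)^{-\eta}$. ■

This second bound is asymptotically smaller than Equation 1 whenever $\min(C,N^2/C)\ge2^{(\log\log N)^3}$. It never exceeds Equation 1 by more than a polylogarithmic factor.

## 5. Conclusion

The traffic bound of the recursive Floyd-Warshall algorithm is not optimal for the shortest paths problem with polynomially bounded integer weights. For each fixed $\gamma>0$, a deterministic recursion on coded blocks improves it by a polynomial factor on all tall ideal caches of size between $N^\gamma$ and $N^{2-\gamma}$, without knowing the cache parameters.

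The result is asymptotic. The constants are large, the saving in the exponent is small, and we report no experiments. The method uses the digits of the weights, so it does not cover real weights that are accessible only through additions and comparisons. It would be interesting to remove this restriction and to determine the true traffic complexity of the problem.
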